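# A universal relaxation law for networks of spiking neurons with pre-synaptic short-term plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field models of spiking networks are commonly tested by applying an input pulse and following the return to a steady state. We ask how this return proceeds in the spiking network itself when its synapses undergo pre-synaptic short-term plasticity. We consider the continuum limit of all-to-all coupled quadratic integrate-and-fire neurons with Lorentzian excitabilities and Tsodyks–Markram synapses, without any closure approximation. Suppose that a stationary state satisfies an explicit linear stability condition, and that the recurrent input returns to its stationary value after a pulse of arbitrary size. We prove that its deviation equals

$$t^{-7/4}e^{-2\sqrt{\pi t/\tau_*}}\left[C\cos\left(2\sqrt{\pi t/\tau_*}-\pi/8\right)+o(1)\right],$$

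where $\tau_*$ is the longest plasticity time constant. Unless the pulse satisfies one exceptional scalar condition, $C$ is an explicit constant that does not depend on the amplitude, sign or shape of the pulse. It is non-zero except for one degenerate combination of synaptic parameters. We also determine $C$ in the exceptional case, and prove that all sufficiently weak pulses of a given shape with non-zero area lead to a return and are not exceptional. The effect is nonlinear: the linear response kernel carries the power $t^{-5/4}$.

## I. Relaxation of Spiking Neural Networks After Transient Stimulation

Much of what is known about neural populations comes from their responses to brief stimuli. In a neural mass model with a linearly stable equilibrium, the late part of such a response consists of exponentially damped modes. The model fixes their decay rates, and the stimulus fixes their amplitudes. For quadratic integrate-and-fire (QIF) neurons with Lorentzian excitabilities, this picture is exact in the limit of many neurons, since the network reduces to two differential equations [1,2]. Exact reductions are also available for plasticity driven by the population rate [3], and for a form of adaptation that does not depend on individual spike trains [4].

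Pre-synaptic short-term plasticity (STP) does depend on individual spike trains [5]. Approximate population equations for it were developed in [6] and applied to QIF networks in [7]. Gast, Knösche and Schmidt [8] showed that this approximation in effect replaces pre-synaptic by post-synaptic STP. They proposed a multi-population and an adiabatic approximation, and compared them with the pulse responses of simulated networks. They also pointed out that a periodic spike train and a constant rate of the same mean produce different synaptic weights. For a spike train of rate $\nu$, the weight contains the factor $e^{-1/(\nu\tau_x)}$, which has an essential singularity at $\nu=0$. This observation is our starting point, because a heterogeneous network contains neurons of arbitrarily low rate.

The closest rigorous result that we know of is due to Cormier, Löcherbach and Schmutz [9]. For stochastic integrate-and-fire neurons with synaptic depression, they prove local exponential stability under a condition on the Laplace transform of a response kernel. Their argument uses the exponential mixing of a single noisy neuron. Deterministic QIF neurons do not mix, and the population relaxes by dephasing. In the Kuramoto model, this mechanism is known as Landau damping [10]. There, nonlinear decay bounds for small perturbations have been obtained from Volterra equations [11,12]. We take the Volterra approach and the form of the stability condition from these works.

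Here, we ask how fast the network of [8] forgets a pulse, and which features of the pulse remain in its late response. We obtain the exact leading term for every response that returns to a linearly stable state, with no smallness assumption. Apart from the exceptional cases specified below, the decay is a stretched exponential, and no feature of the pulse remains at leading order.

Two classical facts are behind this. The first is the equivalence of the QIF neuron with a linear second-order equation [13]. The second is that a generic one-dimensional potential totally reflects waves of vanishing energy [14,15].

## II. QIF Networks with Pre-Synaptic STP in the Continuum Limit

With time measured in units of the membrane time constant, the network of [8] is

$$
\begin{aligned}
\dot V_i&=V_i^2+\eta_i+I(t)+Jr_{\rm eff},\qquad r_{\rm eff}=\frac1N\sum_jX_j^-U_j^+S_j,\\
\dot X_i&=(1-X_i)/\tau_x-\alpha X_i^-U_i^+S_i,\\
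\dot U_i&=(U_0-U_i)/\tau_u+U_0(1-U_i^-)S_i .
\end{aligned}\tag{1}
$$

Here $S_i$ is the spike train of neuron $i$, threshold and reset lie at $\pm\infty$, and the superscripts denote values just before and after a spike. The $\eta_i$ follow a Lorentzian with center $\bar\eta$ and half-width $\Delta>0$. A *stimulus* $I$ is a bounded measurable function with compact support in $[0,\infty)$.

We allow $J\in\mathbb R$, $0<U_0\le1$ and $0\le\alpha\le1$, excluding the static synapse $(U_0,\alpha)=(1,0)$. If facilitation is absent ($U_0=1$) or depression is absent ($\alpha=0$), its time constant is irrelevant and we set it equal to the other one. We define

$$\tau_*=\max(\tau_x,\tau_u),\qquad\gamma=1/\tau_*,\qquad c=2\sqrt{\pi\gamma},\qquad \bar U=U_0(2-U_0),$$

$$b=\alpha\bar U^2\,\mathbf 1_{\{\tau_x=\tau_*\}}-U_0(1-U_0)^2\,\mathbf 1_{\{\tau_u=\tau_*\}}.$$

Thus $b\neq0$ unless $\tau_x=\tau_u$ and the two terms cancel.

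### The stationary state

For $t<0$ the network is stationary, with $r_{\rm eff}=r_{\rm eff}^*$. We label neurons by their total stationary drive $\lambda=\eta+Jr^*_{\rm eff}$, which has the density

$$g(\lambda)=\frac1\pi\frac{\Delta}{(\lambda-\bar\lambda)^2+\Delta^2},\qquad\bar\lambda=\bar\eta+Jr^*_{\rm eff}.$$

Neurons with $\lambda\le0$ rest at $V=-\sqrt{-\lambda}$, with $X=1$ and $U=U_0$. Neurons with $\lambda=k^2>0$ are spread uniformly in time over their periodic orbit, whose period is $\pi/k$. All neurons receive the same perturbation

$$h(t)=I(t)+J\Phi(t),\qquad\Phi=r_{\rm eff}-r^*_{\rm eff}.\tag{2}$$

We now express $r_{\rm eff}$ in terms of $h$.

### The spike flux

Write $\lambda=k^2$ with $k$ in the closed first quadrant. Let $\psi(k,t)$ solve

$$\ddot\psi+(\lambda+h)\psi=0,\qquad\psi=e^{-ikt}\quad(t\le0).\tag{3}$$

Then $m=-\dot\psi/\psi$ satisfies $\dot m=m^2+\lambda+h$.

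For $\lambda>0$, the voltages have a Lorentzian distribution with center $\operatorname{Re}m$ and half-width $\operatorname{Im}m$, and the firing rate is $\pi^{-1}\operatorname{Im}m$ [2]. For $\lambda\le0$, all neurons have $V=m$ and fire at the zeros of $\psi$. The spike flux at time $t$ is therefore $g\,d\mu_t$, with

$$d\mu_t=\pi^{-1}\operatorname{Im}m\;\mathbf 1_{\{\lambda>0\}}\,d\lambda+\sum_j|\dot\lambda_j(t)|\,\delta_{\lambda_j(t)},$$

where the $\lambda_j(t)<0$ are the values at which $\psi$ vanishes at time $t$. We write $\mu_*$ for this measure when $h=0$.

Let $p(a)=h(t-a)$, $a\ge0$, be the input history. Then $m$ is the Weyl function of $-\partial_a^2-p$ on the half-line with a Dirichlet condition at $a=0$, and $\mu_t$ is its spectral measure [16]. Indeed, the residue of $m$ at $\lambda_j$ is $\dot\lambda_j$, and there are no eigenvalues $\lambda\ge0$ because $p$ has compact support. The Poisson representation of $\operatorname{Im}m$ recovers the population rate of [2]:

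$$r(t)=\int g\,d\mu_t=\pi^{-1}\operatorname{Im}m(k_1,t),\qquad k_1=\sqrt{\bar\lambda+i\Delta}.\tag{4}$$

### The synaptic weights

The past of a neuron that fires at time $t$ is determined by $\lambda$ and $p$. The ages $a_1<a_2<\dots$ of its earlier spikes are the positive zeros of the solution of

$$\varphi''+(\lambda+p(a))\varphi=0,\qquad\varphi(0)=0,\quad\varphi'(0)=1.\tag{5}$$

We set $a_0=0$, and $a_n=\infty$ if there is no $n$th zero. Iterating the synaptic updates in (1) gives the value $u_j$ of $U^+$ at the spike of age $a_j$, and the present value of $X^-$:

$$
\begin{aligned}
u_j&=U_0+U_0\sum_{l\ge j}(1-U_0)^{l-j+1}e^{-(a_l-a_j)/\tau_u},\\
X^-&=1-\alpha\sum_{j\ge1}u_je^{-a_j/\tau_x}\prod_{1\le i<j}(1-\alpha u_i).
\end{aligned}\tag{6}
$$

Terms of infinite age are omitted. The present spike has the weight $A=u_0X^-\in[0,1]$, so that

$$r_{\rm eff}(t)=\int A(\lambda;p)\,g(\lambda)\,d\mu_t(\lambda).\tag{7}$$

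Equations (2) and (7) are the $N=\infty$ form of (1), and all our statements concern them. A *solution* is a locally bounded measurable $h$ that vanishes for $t<0$ and satisfies these equations. It is *returning* if $\Phi(t)\to0$. Global solutions exist for every stimulus (Sec. V). Our results hold for every solution, so uniqueness is not needed.

Let $A_*$ and $A_n$ denote $A$ and $\partial A/\partial a_n$ at the periodic history $a_j=j\pi/k$, and set $A_*=\bar U$ for $\lambda\le0$. We will find that the linear response kernel of (7) is the integrable function

$$\Theta(a)=\frac1\pi\int_0^\infty g(\lambda)\Big[A_*\sin2ka-\frac{\sin^2ka}{k}\sum_{n>ka/\pi}A_n\Big]d\lambda .\tag{8}$$

With $\chi(s)=\int_0^\infty e^{-sa}\Theta(a)\,da$, we call the stationary state *linearly stable* if

$$1-J\chi(s)\ne0\qquad\text{for }\operatorname{Re}s\ge0.\tag{9}$$

The kernel depends on $\bar\eta$ and $J$ only through $\bar\lambda$, and (9) holds, for example, whenever $|J|\,\|\Theta\|_1<1$.

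### The relaxation law

Let $\psi_0(t)=\psi(0,t)$. This function describes the neuron that sits exactly at its firing threshold.

**Theorem 1.** *Assume (9), and let $h$ be a returning solution for any stimulus. Then $\Lambda=-\lim_{t\to\infty}\dot\psi_0(t)$ exists. If $\Lambda=0$, then $\psi_0$ has a finite limit $\psi_\infty\ne0$. As $t\to\infty$,*

$$\Phi(t)=t^{-7/4}e^{-c\sqrt t}\left[\vartheta\,\frac{(2\pi^3)^{1/4}\,b\,g(0)}{\tau_*^{5/4}\,(1-J\chi(0))}\cos\Big(c\sqrt t-\frac\pi8\Big)+o(1)\right],\tag{10}$$

*where*

$$\vartheta=1\quad\text{if }\Lambda\ne0,\qquad\qquad\vartheta=\frac{1-\psi_\infty^2}{1+\psi_\infty^2}\quad\text{if }\Lambda=0.$$

*The firing rate satisfies*

$$r(t)-r^*=\frac{J}{2\pi}\operatorname{Re}\Big(\frac1{k_1}\Big)\,\Phi(t)+o\big(t^{-7/4}e^{-c\sqrt t}\big).$$

The stimulus enters the leading term only through $\vartheta$. We call a returning solution *exceptional* if $\Lambda=0$. The next statement shows that the stationary state is nonlinearly stable against weak pulses, and that exceptional solutions are not robust.

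**Theorem 2.** *Assume (9), and let $I_1$ be a stimulus with $\int I_1\ne0$.*

*(i) For all sufficiently small $\varepsilon\ne0$, every solution with stimulus $\varepsilon I_1$ is returning and has $\vartheta=1$.*

*(ii) Let $h_0$ be an exceptional solution with stimulus $I_0$, and put $t_1=1/|\varepsilon|$. For all sufficiently small $\varepsilon\neq0$, every solution with stimulus $I_0(t)+\varepsilon I_1(t-t_1)$ that agrees with $h_0$ before $t_1$ is returning and has $\vartheta=1$.*

The proofs start from the decomposition

$$\Phi=\bar U(r-r^*)+\int(A_*-\bar U)\,g\,d(\mu_t-\mu_*)+\int(A-A_*)\,g\,d\mu_t.\tag{11}$$

There are two difficulties. (a) The spike times of slow neurons are arbitrarily sensitive to the input, which affects the last term. (b) Neurons never lose the phase shifts caused by the pulse, so the middle term decays only through cancellation. We treat these in Secs. III and IV, respectively. Constants $C$ may change from line to line.

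## III. Dependence of Synaptic Weights on the Spike History

### Fading memory

The series (6) show that $A$ is continuous under coordinatewise convergence of the ages in $(0,\infty]$. Each $\partial A/\partial a_n$ is continuous in the same sense at histories whose ages are all finite.

Since $U_0\le u_j\le1$, there is $\kappa_0<1$ such that

$$\Big|\frac{\partial u_j}{\partial a_n}\Big|\le C\kappa_0^{\,n-j}e^{-\gamma(a_n-a_j)}\quad(n\ge j),\qquad\Big|\frac{\partial X^-}{\partial u_j}\Big|\le C\kappa_0^{\,j}e^{-\gamma a_j}.$$

The derivative of $X^-$ in $a_n$ at fixed $u_j$ is at most $C\kappa_0^ne^{-\gamma a_n}$. Summing over $j\le n$, we obtain some $\kappa<1$ with

$$|\partial A/\partial a_n|\le C\kappa^ne^{-\gamma a_n}.\tag{12}$$

The same bound holds after truncating the history to finitely many spikes. This justifies the termwise differentiations below.

If we translate all ages larger than $T$ to infinity and integrate (12), the weight changes by at most $Ce^{-\gamma T}$. Hence

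$$|A-\tilde A|\le Ce^{-\gamma T}\ \text{ for histories that agree up to age }T,\qquad|A-\bar U|\le Ce^{-\gamma a_1}.\tag{13}$$

### Periodic firing

Put $z_u=e^{-\pi/(k\tau_u)}$ and $z_x=e^{-\pi/(k\tau_x)}$. For periodic firing, (6) gives the known expressions [5,8]

$$u_*=U_0+\frac{U_0(1-U_0)}{1-(1-U_0)z_u},\qquad A_*=\frac{u_*(1-z_x)}{1-(1-\alpha u_*)z_x}.$$

For $\operatorname{Re}k>0$ we have $|z_u|,|z_x|<1$, so $u_*$ lies in a disk with a real diameter contained in $[U_0,1]$. Thus $|1-\alpha u_*|\le1-\alpha U_0$. If $\alpha=0$, then simply $A_*=u_*$.

It follows that $B(k)=A_*-\bar U$ is bounded and analytic in $\operatorname{Re}k>0$. Expanding in $z_u$ and $z_x$ gives

$$B(k)=e^{-\pi\gamma/k}\,(-b+o(1)),\qquad k\to0,\quad|\arg k|\le\pi/4.\tag{14}$$

### Small input histories

Let $p$ have compact support, with $\|p\|_\infty\le\delta\le\delta_0:=\gamma^2/64$.

For $\lambda\le0$, either $a_1=\infty$ and $A=\bar U$, or $\varphi$ vanishes at both $0$ and $a_1$. In the second case, Sturm comparison gives $a_1\ge\pi/\sqrt\delta$, and Lyapunov's inequality [17] gives $a_1\int_0^{a_1}|p|\ge4$. With (13), we obtain in both cases

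$$|A-A_*|\le Ce^{-\pi\gamma/(4\sqrt\delta)}\int_0^\infty e^{-\gamma a/2}|p(a)|\,da\qquad(\lambda\le0).\tag{15}$$

For $\lambda>0$, all ages are finite. Along the family $\theta p$, $0\le\theta\le1$, the Wronskian identity gives $da_n/d\theta=-\varphi'(a_n)^{-2}\int_0^{a_n}p\varphi^2$. Therefore

$$A-A_*=\int_0^1\!\!\int_0^\infty\ell(\lambda,a;\theta p)\,p(a)\,da\,d\theta,\qquad\ell=-\sum_n\frac{\partial A}{\partial a_n}\frac{\varphi(a)^2}{\varphi'(a_n)^2}\mathbf 1_{\{a<a_n\}}.\tag{16}$$

The energy $H=\varphi'^2+(\lambda+\delta_0)\varphi^2$ satisfies $|H'|\le2\sqrt{\delta_0}\,H=\gamma H/4$. For $a<a_n$, this implies $\varphi(a)^2/\varphi'(a_n)^2\le e^{\gamma a_n/4}/(\lambda+\delta_0)$. By (12) and $a_1\ge\pi/\sqrt{\lambda+\delta}$, the $n$th term of $\ell$ is bounded by

$$\frac{C\kappa^n}{1+\lambda}\,e^{-\gamma a/2}\,e^{-\pi\gamma/(4\sqrt{\lambda+\delta})}.\tag{17}$$

Write $\ell_*$ for $\ell$ at $p=0$. Then, uniformly in $p$,

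$$\sup_{\lambda>0,\ a\ge0}e^{\gamma a/4}|\ell-\ell_*|\to0\qquad\text{as }\delta\to0.\tag{18}$$

Indeed, (17) makes the contributions of large $n$, large $a$, large $\lambda$ and small $\lambda$ uniformly small. On the remaining compact range, each term converges uniformly by continuous dependence in (5). The indicator causes no discontinuity, since $\varphi(a_n)=0$.

The same reasoning shows that $e^{\gamma a/4}\ell_*$, extended by zero to $\lambda\le0$, is jointly continuous in $(\lambda,a)$ and vanishes at infinity.

## IV. Spike Flux at Complex Excitabilities

The function $f=e^{ikt}\psi$ satisfies

$$f(k,t)=1-\int_0^t\frac{e^{2ik(t-s)}-1}{2ik}\,h(s)f(k,s)\,ds.\tag{19}$$

Set $q(a)=\psi(k,t-a)/\psi(k,t)$. Since $m-ik=-\dot f/f$, we have the exact identities

$$m-ik=\int_0^te^{2ik(t-s)}\frac{f(k,s)}{f(k,t)}h(s)\,ds=\int_0^\infty e^{ika}q(a)\,p(a)\,da.\tag{20}$$

The denominators do not vanish for $\operatorname{Re}k>0$, $\operatorname{Im}k\ge0$. For real $k$, this follows from $\operatorname{Im}(\bar\psi\dot\psi)=-k$. For non-real $k$, a zero would give a non-real eigenvalue of the self-adjoint Dirichlet operator $-\partial_a^2-p$.

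### A bound that is uniform in time

Let $|p|\le M$ and $\operatorname{Im}\lambda>0$. The square-integrable function $w=q-e^{ika}$ solves

$$(-\partial_a^2-p-\lambda)w=pe^{ika},\qquad w(0)=0.$$

Put $P=\|pe^{ika}\|_2$. Self-adjointness gives $\|w\|_2\le P/\operatorname{Im}\lambda$. Testing the equation with $\bar w$ gives $\|w'\|_2^2\le(2|\lambda|+M)P^2/(\operatorname{Im}\lambda)^2$. From $\|w\|_\infty^2\le2\|w\|_2\|w'\|_2$ we conclude that

$$\sup_{a\ge0}|q(a)-e^{ika}|\le\frac{\sqrt2\,(2|\lambda|+M)^{1/4}}{\operatorname{Im}\lambda}\,\|pe^{ika}\|_2.\tag{21}$$

### Deformation of the excitability integral

Let the contour $\Gamma$ run from $0$ along the diagonal $k=\rho e^{i\pi/4}$ up to $\rho=\rho_0$, and then to infinity in a direction $e^{i\beta}$. We choose $\rho_0,\beta>0$ so small that $k_1$ lies strictly above $\Gamma$. On $\Gamma$ we have $\beta\le\arg k\le\pi/4$, so (21) yields

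$$|q(a)|\le C_M(1+|k|^{-3}).\tag{22}$$

The middle term of (11) equals $\frac2\pi\operatorname{Im}\int_0^\infty kg(k^2)B(k)(m-ik)\,dk$. For fixed $t$, this integral can be moved to $\Gamma$, since the integrand is analytic in between and both ends are controlled. At infinity, (19) gives $f=1+O(1/|k|)$, so the integrand is $O(|k|^{-3})$. At $k=0$, the function $m$ has at most a pole because $f$ is entire, while $B$ vanishes exponentially.

By (20), the middle term therefore equals $\int_0^\infty K(t,a)h(t-a)\,da$, with

$$K(t,a)=\frac2\pi\operatorname{Im}\int_\Gamma kg(k^2)B(k)\,e^{ika}q(a)\,dk.\tag{23}$$

Let $K_*(a)$ be the same expression with $q=e^{ika}$.

On the diagonal, $|Be^{ika}|\le C\exp[-(\pi\gamma/\rho+a\rho)/\sqrt2]$, and

$$\frac1{\sqrt2}\Big(\frac{8\pi\gamma}{9\rho}+a\rho\Big)\ge\frac23c\sqrt a.$$

The remaining factor $e^{-\pi\gamma/(9\sqrt2\rho)}$ absorbs all negative powers of $\rho$. On the rest of $\Gamma$, the factor $e^{ika}$ decays exponentially in $a$. Thus

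$$|kg(k^2)B(k)e^{ika}|\,(1+|k|^{-3})\le W(k)\,e^{-2c\sqrt a/3},\tag{24}$$

with $W$ integrable along $\Gamma$. In particular, $|K|$ and $|K_*|$ are at most $C_Me^{-2c\sqrt a/3}$.

## V. Effective Network Input Near the Stationary State

### Existence of solutions

Consider uniformly bounded histories supported in a fixed interval. On this set, (7) is continuous under weak-* convergence of $p$. To see this, note that solutions of the linear equations then converge in $C^1$ on compact sets, locally uniformly in $\lambda$. Hence $m$ converges for $\operatorname{Im}\lambda>0$. This implies vague convergence of $\mu_t$ and, by (4), weak convergence of $g\,d\mu_t$. The zeros in (5) are simple, so the bounded weights $A$ converge locally uniformly in $\lambda$. In particular, $\Phi$ is continuous in $t$.

Given a solution up to time $t_1$, replace $r_{\rm eff}$ in (2) by $\min(r_{\rm eff},r_{\max})$ on $[t_1,t_1+1]$. The right-hand side then maps a ball of $L^\infty(t_1,t_1+1)$ into itself, continuously in the weak-* topology. The Schauder–Tychonoff theorem provides a fixed point.

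To remove the cutoff, write $m(k_1,t)=v+i\pi r$ and $Y=(1+v^2+\pi^2r^2)/(\pi r)\ge2$. Since $0\le r_{\rm eff}\le r$, we have $|h|\le C(1+r)$, and so

$$\dot Y=\frac{2v(\bar\lambda-1+h)}{\pi r}+\Delta\Big(2-\frac{Y}{\pi r}\Big)\le CY,$$

with $C$ independent of $r_{\max}$. Because $\pi r\le Y$, the cutoff is inactive for large $r_{\max}$. Repeating this step extends the solution to all times.

### Asymptotic linearity

Define $\gamma_1=\min(\gamma/4,\operatorname{Im}k_1)$ and

$$L(a)=\frac{\bar U}\pi\operatorname{Im}e^{2ik_1a}+\int\ell_*(\lambda,a)\,g\,d\mu_*,\qquad|L(a)|\le Ce^{-\gamma_1a}.$$

For $p=0$ we have $\varphi=\sin(ka)/k$ and $d\mu_*=(k/\pi)\,d\lambda$. The Poisson formula gives $\operatorname{Im}e^{2ik_1a}=\int_0^\infty g\sin(2ka)\,d\lambda$. Hence the kernel (8) is

$$\Theta=K_*+L,\qquad|\Theta(a)|\le Ce^{-2c\sqrt a/3}.$$

**Lemma.** *For all $M,\zeta>0$ there are $\delta,T_0>0$ with the following property. If $|h|\le M$ up to time $t$, and $|h|\le\delta$ on $[t-T,t]$ for some $T\ge T_0$, then*

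$$|K(t,a)-K_*(a)|\le\zeta e^{-2c\sqrt a/3}\qquad(a\ge0),\tag{25}$$

$$\Big|\Phi(t)-\int_0^\infty[K(t,a)+L(a)]\,p(a)\,da\Big|\le\zeta\int_0^\infty e^{-\gamma_1a}|p(a)|\,da+C_Me^{-\gamma_1T}.\tag{26}$$

*Proof.* It suffices to consider an arbitrary sequence of such histories with $\delta\to0$ and $T\to\infty$. Along it, $\|pe^{ika}\|_2\to0$ for each $k$ in the open first quadrant. By (21), $q\to e^{ika}$ uniformly in $a$. Dominated convergence with (22) and (24) proves (25).

At $k=k_1$, the same convergence and (20) show that the first term of (11) is given by the first part of $L$, with an error of the form allowed in (26). Equation (20) also gives $m\to ik$ for $\operatorname{Im}\lambda>0$. Thus $g\,d\mu_t\to g\,d\mu_*$ weakly, with total masses at most $C_M$.

In the last term of (11), replace $p$ by $p\mathbf 1_{[0,T]}$ inside $A$, leaving $\mu_t$ unchanged. By (5), this preserves all spikes up to age $T$, so by (13) it costs at most $C_Me^{-\gamma T}$. By (15), the range $\lambda\le0$ then contributes $o(1)\int e^{-\gamma a/4}|p|$. By (16) and (18), up to an error of the same form, the range $\lambda>0$ contributes

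$$\int_0^Tp(a)\int\ell_*(\lambda,a)\,g\,d\mu_t\,da.$$

The functions $e^{\gamma a/4}\ell_*(\cdot,a)$, $a\ge0$, form a precompact family in $C_0(\mathbb R)$. We may therefore replace $\mu_t$ by $\mu_*$, again with such an error. Extending the integral to $a>T$ costs at most $C_Me^{-\gamma T/2}$. ∎

### Closing the feedback loop

We use the Paley–Wiener theorem [18]. It states that if $\Theta\in L^1(0,\infty)$ satisfies (9), then there is $R\in L^1(0,\infty)$ such that $y=J\Theta*y+z$ is equivalent to $y=z+R*z$. Here $y$ and $z$ are locally bounded and vanish for $t<0$. Moreover, $1+\int R=1/(1-J\chi(0))$.

Now suppose that $y$ is locally bounded, $z$ is bounded, and

$$y=J\Theta*y+z+e,\qquad|e(t)|\le o(1)\Big(1+\sup_{s\le t}|y(s)|\Big)\quad(t\to\infty).\tag{27}$$

Applying $R$ gives $\sup_{s\le t}|y|\le C+\frac12\sup_{s\le t}|y|$. Hence $y$ is bounded, $e\to0$, and

$$y=z+R*z+o(1).\tag{28}$$

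## VI. Late-Time Response of the Network

In this section we prove Theorem 1. Let $h$ be a returning solution. It is bounded and tends to zero, so (25) and (26) hold with $T=t/2$ and $\zeta=o(1)$. Constants may now depend on $h$.

### A first decay bound

Set $y=e^{c\sqrt t/2}h$. For $a\le t$, the ratio $e^{c(\sqrt t-\sqrt{t-a})/2}$ is at most $e^{c\sqrt a/2}$, and it tends to $1$ for fixed $a$. All kernels above are $O(e^{-2c\sqrt a/3})$. By dominated convergence, $y$ satisfies (27) with $z=e^{c\sqrt t/2}I$. Therefore

$$|h(t)|\le Ce^{-c\sqrt t/2}.\tag{29}$$

### Neurons near threshold

By (29), all moments of $h$ are finite. The kernel in (19) equals $\int_0^{t-s}e^{2ikx}dx$, so for $\operatorname{Im}k\ge0$ its $j$th derivative in $k$ is $O((t-s)^{j+1})$. Gronwall's inequality gives

$$|\partial_k^jf(k,s)|\le C(1+s)^{j+1},\qquad j=0,1,2,\quad\operatorname{Im}k\ge0.\tag{30}$$

Let $\psi_1$ solve $\ddot\psi_1+h\psi_1=0$ with $\psi_1(0)=0$ and $\dot\psi_1(0)=1$. Then

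$$f(k,s)=\psi_0+ik(s\psi_0-\psi_1)+O\big(|k|^2(1+s)^3\big).\tag{31}$$

The integrals

$$\Lambda=\int_0^\infty h\psi_0\,ds,\qquad\Lambda_1=\int_0^\infty h\psi_1\,ds,\qquad Q=\int_0^\infty s\,h\psi_0\,ds$$

converge, and $\dot\psi_0\to-\Lambda$ faster than any power of $1/t$. If $\Lambda=0$, then $\psi_0\to\psi_\infty=1+Q$. In that case, passing to the limit in $\psi_0\dot\psi_1-\dot\psi_0\psi_1=1$ gives

$$\psi_\infty(1-\Lambda_1)=1,\tag{32}$$

so $\psi_\infty\neq0$.

### The contribution of the distant past

Put $E(t)=(1+t)^{-7/4}e^{-c\sqrt t}$. We evaluate

$$S(t)=\int_0^{t/2}K(t,t-s)h(s)\,ds=\frac2\pi\operatorname{Im}\int_\Gamma kg(k^2)B(k)\int_0^{t/2}e^{2ik(t-s)}\frac{f(k,s)}{f(k,t)}h(s)\,ds\,dk$$

up to an error $o(E)$.

*Restriction to slow neurons.* By (22) and (29), the inner integral is at most $C(1+|k|^{-3})e^{-t\operatorname{Im}k/2}$. Consider the window

$$\Gamma_t=\{\rho e^{i\pi/4}:\ C_0^{-1}\le\rho\sqrt t\le C_0\}.$$

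The part of $\Gamma$ before the window contributes $O(e^{-\pi\gamma C_0\sqrt t/2})$, by (14). The part after it contributes $O(e^{-C_0\sqrt t/(2\sqrt2)})$. We fix $C_0$ so large that both are $O(e^{-2c\sqrt t})$.

*The denominator.* By (19),

$$2ikf(k,t)=2ik+\int_0^thf\,ds-\int_0^te^{2ik(t-s)}hf\,ds.$$

On $\Gamma_t$, the last integral decays faster than any power of $1/t$, as one sees by splitting it at $t/2$. With (31), uniformly on $\Gamma_t$,

$$2ikf(k,t)=\Lambda+ik(2+Q-\Lambda_1)+O(|k|^2).\tag{33}$$

If $\Lambda=0$, then $2+Q-\Lambda_1=\psi_\infty+1/\psi_\infty$ by (32), and this has modulus at least $2$. Whether or not $\Lambda$ vanishes, we thus have $|f(k,t)|\ge1/2$ on $\Gamma_t$ for large $t$.

*The numerator.* On the diagonal, $|Be^{2ik(t-s)}|\le Ce^{-c\sqrt{t-s}}$. We also have

$$\sqrt t-\sqrt{t-s}\le(\sqrt2-1)\sqrt s\qquad(0\le s\le t/2).\tag{34}$$

Since $\sqrt2-1<1/2$, (29) and (30) show that the range $t^{1/4}\le s\le t/2$ contributes $o(E)$ to $S$. On the remaining range $|ks|\to0$, and (31) gives

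$$\int_0^{t^{1/4}}e^{-2iks}f(k,s)h(s)\,ds=\Lambda-ik(Q+\Lambda_1)+O(|k|^2).\tag{35}$$

*Cancellation of the stimulus.* If $\Lambda\ne0$, the ratio of (35) to (33) tends to $1$. If $\Lambda=0$, then by (32) it tends to

$$\frac{1/\psi_\infty-\psi_\infty}{1/\psi_\infty+\psi_\infty}.$$

In both cases the limit is $\vartheta$, uniformly on $\Gamma_t$. Up to sign, this is the zero-energy reflection coefficient of the potential $-h$, whose generic and exceptional values are classical [14,15]. Using (14), we arrive at

$$S(t)=-\frac{4g(0)}\pi\operatorname{Re}\int_{\Gamma_t}(b\vartheta+o(1))\,k^2e^{-\pi\gamma/k+2ikt}\,dk+o(E).\tag{36}$$

*The remaining integral.* Let $\rho_s=\sqrt{\pi\gamma/(2t)}$. On the diagonal, the exponent in (36) equals

$$-\tfrac12(1-i)\,c\sqrt t\,\Big(\frac\rho{\rho_s}+\frac{\rho_s}\rho\Big).$$

The integral representation of the modified Bessel function $\mathsf K_\nu$, together with $\mathsf K_\nu(z)\sim\sqrt{\pi/(2z)}\,e^{-z}$, gives

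$$
\begin{aligned}
\int_0^{\infty e^{i\pi/4}}k^{\nu-1}e^{-\pi\gamma/k+2ikt}dk&=2e^{i\nu\pi/4}\rho_s^\nu\,\mathsf K_\nu\big((1-i)c\sqrt t\big)\\
&\sim\rho_s^\nu\Big(\frac\pi{2\gamma t}\Big)^{1/4}e^{-c\sqrt t}\,e^{i(c\sqrt t+\nu\pi/4+\pi/8)}.
\end{aligned}\tag{37}
$$

For $\nu=3$, the integral of the modulus is $2\rho_s^3\mathsf K_3(c\sqrt t)=O(E)$. The $o(1)$ term in (36) therefore contributes $o(E)$. The part of the diagonal outside $\Gamma_t$ is negligible as before. Hence

$$\frac{S(t)}{E(t)}=(2\pi^3)^{1/4}\,\vartheta\,b\,g(0)\,\gamma^{5/4}\cos\Big(c\sqrt t-\frac\pi8\Big)+o(1).\tag{38}$$

### Recurrent feedback

Now set $y=h/E$, and split the integrals in (26) at $a=t/2$. For $a>t/2$, the kernel $K$ gives $S(t)$, and all other terms are exponentially small.

For $a\le t/2$, we use (25). By (34), the ratio $E(t-a)/E(t)$ is at most $2^{7/4}e^{(\sqrt2-1)c\sqrt a}$, and it tends to $1$ for fixed $a$. Dominated convergence yields

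$$\frac{\Phi(t)}{E(t)}=(\Theta*y)(t)+\frac{S(t)}{E(t)}+o(1)\Big(1+\sup_{s\le t}|y(s)|\Big).\tag{39}$$

Thus $y$ satisfies (27) with the bounded forcing $z=(I+JS)/E$. By (38), $z(t-a)-z(t)\to0$ for each fixed $a$. Equation (28) then gives

$$y(t)=\frac J{1-J\chi(0)}\,\frac{S(t)}{E(t)}+o(1).$$

Inserting this in (39), we find $\Phi/E=(1-J\chi(0))^{-1}S/E+o(1)$, which is (10).

Finally, the same splitting in (20) at $k=k_1$ gives $(m-ik_1)/E=iy(t)/(2k_1)+o(1)$. Its imaginary part is the statement about $r$. This proves Theorem 1. ∎

### Comparison with linear response

We can apply (14) and (37), now with $\nu=2$, directly to $K_*$. Since $L$ decays exponentially, this gives

$$\Theta(t)=t^{-5/4}e^{-c\sqrt t}\Big[-\Big(\frac\pi2\Big)^{1/4}b\,g(0)\,\gamma^{3/4}\cos\Big(c\sqrt t+\frac\pi8\Big)+o(1)\Big].$$

Both the power and the phase differ from (10). The reason is visible in (33). Linearization neglects $\Lambda$ against $2ik$, but the relevant values of $k$ are of order $t^{-1/2}$. Any fixed $\Lambda\neq0$ eventually dominates.

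## VII. Weak Pulses and Exceptional Stimuli

It remains to prove Theorem 2. The zero solution is exceptional, with $\psi_\infty=1$. Part (i) therefore follows from part (ii) by a translation in time, and we prove (ii).

Put $h^+(s)=h(t_1+s)$ for $s\ge0$. Fix $\zeta>0$, and take $\delta\le1$ from the Lemma with $M=\|h_0\|_\infty+1$. For small $\varepsilon$, the stimulus $I_0$ has ended before $t_1$, and $|h_0|\le\delta$ after $t_1/2$. As long as $|h^+|\le\delta$, the Lemma with $T=t/2$ gives

$$
\begin{aligned}
h^+&=\varepsilon I_1+J\Theta*h^++e,\\
|e(s)|&\le C\zeta\int_0^se^{-2c\sqrt a/3}|h^+(s-a)|\,da+Ce^{-c\sqrt{t_1+s}/2}.
\end{aligned}\tag{40}
$$

The last term includes the input before $t_1$, which we have bounded using (29) for $h_0$. This term is at most $C\varepsilon^2(1+s)^{-3}$.

Let $\omega(s)=(1+s/s_0)^3$, so that $1\le\omega(s)/\omega(s-a)\le\omega(a)$. Choose first $s_0$ large and then $\zeta$ small, so that

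$$(1+\|R\|_1)\int_0^\infty\Big[|J\Theta(a)|\,(\omega(a)-1)+C\zeta\,\omega(a)e^{-2c\sqrt a/3}\Big]da\le\frac12.$$

Multiplying (40) by $\omega$ and applying $R$, we obtain

$$|h^+(s)|\le C|\varepsilon|(1+s)^{-3}.\tag{41}$$

The function $h^+-\varepsilon I_1=J\Phi(t_1+\cdot)$ is continuous and is $O(\varepsilon^2)$ at $s=0$. By (41), it remains $O(\varepsilon)$ as long as $|h^+|\le\delta$. For small $\varepsilon$ it thus never reaches $\delta/2$. Hence (41) holds for all $s$, and the solution is returning.

Because of (41), we may now take $\zeta=o(1)$ in (40) as $\varepsilon\to0$. Integrating (40) gives

$$\int_0^\infty h^+ds=\frac{\varepsilon\int I_1}{1-J\chi(0)}+o(\varepsilon).$$

Let $\psi_\infty\ne0$ be the limit belonging to $h_0$. Since $h_0$ is exceptional, $\psi_0(t_1)=\psi_\infty+O(\varepsilon^2)$ and $\dot\psi_0(t_1)=O(\varepsilon^2)$. By (41) and Gronwall's inequality, $\psi_0(t_1+s)=\psi_\infty+O(|\varepsilon|(1+s))$. Consequently,

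$$\Lambda=-\dot\psi_0(t_1)+\int_0^\infty h^+(s)\,\psi_0(t_1+s)\,ds=\frac{\varepsilon\,\psi_\infty\int I_1}{1-J\chi(0)}+o(\varepsilon)\ne0.$$

This proves Theorem 2. ∎

For an explicit example, take $J=0$ and a rectangular pulse of height $I_p>0$ and duration $t_p$. Then $\Lambda=\sqrt{I_p}\sin(\sqrt{I_p}\,t_p)$. All such pulses have $\vartheta=1$, except those during which the threshold neuron completes a whole number of cycles. For these, $\psi_\infty=\pm1$ and $\vartheta=0$.

## VIII. Conclusion

We have determined how a QIF network with pre-synaptic STP returns to a linearly stable state after a pulse. For $b\ne0$, all non-exceptional returning solutions share the same non-zero leading term (10). In particular, $r_{\rm eff}$ crosses its stationary value infinitely often, at times that satisfy

$$\sqrt t=\tfrac12\sqrt{\pi\tau_*}\,\big(n+\tfrac58\big)+o(1),\qquad n\in\mathbb N.$$

These asymptotic times, and the decay exponent, are independent of the coupling, the mean excitability and the heterogeneity.

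The mechanism can be read off from the proof. A neuron of rate $k/\pi$ spends most of its cycle at voltages of order $k$. When $k$ is small enough, a fixed pulse is strong on this scale, and generically acts as a complete phase reset. With static synapses, the contributions of such neurons cancel up to exponentially small terms. Synaptic recovery weights them by $e^{-\pi\gamma/k}$, which spoils the cancellation and selects the neurons with $k$ of order $t^{-1/2}$.

This separates pre- from post-synaptic STP for every $\Delta>0$. The equations for post-synaptic STP approach a linearly stable equilibrium exponentially. So does the multi-population approximation of [8], for any finite number of populations. Our result is nonetheless consistent with the good agreement reported in [8] for weak heterogeneity, since the amplitude in (10) contains the density $g(0)$ of neurons at threshold.

The tail is small in absolute terms. For $J=0$, $U_0=1$, $\alpha=0.1$, $\tau_x=50$ and $g(0)=0.1$, the envelope in (10) is below $10^{-8}$ at $t=50$. It is a property of the infinite, noise-free network, and we do not expect it to be visible in simulations with $10^4$ neurons. Moreover, the error term in (10) is not uniform in the stimulus. How finite size and noise cut off the tail remains open.
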